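# The Price of Concavity in Learning Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The independent cascade model has a concave log-likelihood, but one parameter per edge. Its hyperparametric restriction has only $d$ parameters, but loses concavity as soon as a node has two active parents. We ask how many parameters it takes to restore concavity if the log-likelihood may drop by $\epsilon$. Polynomial approximation uses $d^{O(\ln(1/\epsilon))}$. We show that for two active parents and large $d$ the answer is $d^{\tilde\Theta(\sqrt{\ln(1/\epsilon)})}$. For any fixed number $\Delta$ of active parents, the exponent of $d$ is $(\ln(1/\epsilon))^{1-\Theta(1/\Delta)}$. The lower bounds hold for every concave model. The upper bounds give a linear program that improperly PAC learns the hyperparametric model under any distribution, in time quasi-polynomial in $d$ and polynomial in $1/\epsilon$. The main step is to show that a polynomial of very low degree can match the activation probability to first order along a level set.

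## 1. Introduction

Methods for learning the independent cascade (IC) model (Kempe et al., 2003) often rest on a change of variables. If each edge is described by its *hazard* $-\ln(1-p_{u,v})$, the log-likelihood is concave (Myers & Leskovec, 2010; Netrapalli & Sanghavi, 2012). The model then has $|E|$ parameters, and its sample complexity bounds grow with the network (Narasimhan et al., 2015).

Kalimeris, Singer, Subbian and Weinsberg (2018) removed this dependence by making $p_{u,v}$ a sigmoid of the edge's features and a global hyperparameter $\theta\in\mathbb R^d$. In exchange they gave up concavity. It fails on the samples they call *obfuscated*, in which a node is activated while several of its parents are active. Their algorithms have guarantees at accuracy $\epsilon$ only when obfuscated samples form an $O(\epsilon)$ fraction of the data.

One model is concave and large, and the other is small and not concave. We study what lies between them: *how small can a concave model be if it contains the hyperparametric one?*

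There is a standard first answer. Write $T=\ln(1/\epsilon)$, approximate each hazard by a polynomial of degree $O(T)$ in $\theta$, and treat the monomials as free parameters, as in polynomial regression (Kalai et al., 2008). This takes $d^{O(T)}$ parameters. It is the best distribution-free bound we know of that does not depend on the network.

Other methods address different settings. Kernels avoid the dependence on $d$, also for multiple-instance problems, but they need bounded Euclidean norms (Shalev-Shwartz et al., 2011; Goel & Klivans, 2019). The robust multi-index learner of Diakonikolas et al. (2026) assumes log-concave inputs. Distribution-free learners for functions of halfspaces handle hard thresholds, in subexponential time (Alman et al., 2026; Esfandiari & Hajiaghayi, 2027).

**A simple example.** Suppose a node has two active parents whose edges have logits $a$ and $b$. It is activated with probability
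$$F(a,b)=1-\frac1{(1+e^a)(1+e^b)}.$$
The curvature of the logarithm lets us avoid approximating $F$ everywhere. As we will see, it suffices to have, for each level $c$, a polynomial that matches $F-c$ to first order along the curve $F=c$.

A polynomial of degree $k$ in two variables has about $k^2/2$ coefficients, whereas an analytic function on a curve is determined to accuracy $e^{-T}$ by $O(T)$ numbers. This suggests $k\approx\sqrt T$. The count is only a heuristic, since it does not show that the equations are solvable or that a solution stays bounded off the curve. We prove that its prediction is correct up to logarithmic factors.

### 1.1. Concave Extensions

We address three questions.

- *Can concavity be restored with fewer than $d^{\Theta(T)}$ parameters?*
- *Does this give a faster learner when obfuscated samples are common?*
- *Could some other parametrization do much better?*

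The table answers the first and the third. Its entries are exponents of $d$, and $\Delta$ bounds the number of active parents. The lower bounds hold for $d\ge\epsilon^{-4}$.

| | Polynomial approximation | Upper bound (Theorem 1) | Lower bound (Theorem 3) |
|---|---|---|---|
| $\Delta=2$ | $O(T)$ | $O(\sqrt{T\ln T})$ | $\Omega(\sqrt T/\ln T)$ |
| $\Delta\ge3$ | $O(T)$ | $O(T^{1-1/(9\Delta+1)})$ | $\Omega(T^{1-1/(\Delta-1)}/\ln^3T)$ |

For the second question, note that $d^{O(T)}=(1/\epsilon)^{O(\ln d)}$. Saving a power of $T$ removes $d$ from the exponent of $1/\epsilon$. With two active parents, for example, we learn in time $e^{\tilde O(\ln^2d)}\,\mathrm{poly}(1/\epsilon)$, whatever the fraction of obfuscated samples (Theorem 2).

The closest earlier question is that of Chornomaz et al. (2024), who study the dimension needed to reduce a classification problem to convex optimization. On the analytic side, Coman & Poletsky (2003) determined how small a normalized polynomial can be on an exponential curve. We must also prescribe the polynomial's normal derivative and control it away from the curve.

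## 2. The Model

**Hyperparametrization.** The network is a directed graph $G=(V,E)$. Each edge carries a vector $x_{u,v}\in[0,1]^d$, formed by joining the features of $u$ and $v$. Its diffusion probability is $p_{u,v}=\sigma(\langle\theta,x_{u,v}\rangle)$, where $\sigma(z)=1/(1+e^{-z})$.

Fix constants $B>0$, $\lambda\in(0,1/2)$ and $\Delta\ge2$. The class $\mathcal H$ consists of those $\theta\in[-B,B]^d$ for which every $p_{u,v}$ lies in $[\lambda,1-\lambda]$. Equivalently, all logits lie in $[-L,L]$, where $L=\ln\frac{1-\lambda}\lambda$. In our lower bound, $\mathcal H$ is the whole cube.

**Samples.** A sample $s=((X,v),y)$ consists of a *context* $(X,v)$ and a label $y\in\{0,1\}$. Here $X$ is a set of active nodes containing $n$ in-neighbors of $v$, with $1\le n\le\Delta$. Let $z=z(\theta)\in[-L,L]^n$ list the logits of the corresponding edges, and put
$$\Pi(z)=\prod_{j=1}^n(1+e^{z_j}),\qquad F(z)=1-\frac1{\Pi(z)}\in[\lambda,1-\lambda^\Delta].$$
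The log-likelihood is $\mathcal L(s,\theta)=y\ln F(z)+(1-y)\ln(1-F(z))$. For any predictor $h$ from contexts to $(0,1)$, we define $\mathcal L(s,h)$ in the same way.

**Concave models.** A *concave model of dimension $N$* is a convex set $\mathcal M\subseteq\mathbb R^N$ together with a concave function $\hat{\mathcal L}(s,\cdot):\mathcal M\to\mathbb R$ for each sample. For a fixed context, write $\hat{\mathcal L}_0,\hat{\mathcal L}_1$ for the functions of the two labels. We require
$$e^{\hat{\mathcal L}_0(M)}+e^{\hat{\mathcal L}_1(M)}\le1\qquad\text{for all }M\in\mathcal M.\tag{1}$$
Because (1) is an inequality, the definition covers every convex surrogate that upper bounds the log loss of some predictor.

The model is an *$\epsilon$-extension* of $\mathcal H$ if each $\theta\in\mathcal H$ has a point $M_\theta\in\mathcal M$ with
$$\hat{\mathcal L}(s,M_\theta)\ge\mathcal L(s,\theta)-\epsilon\qquad\text{for all samples }s.\tag{2}$$
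The map $\theta\mapsto M_\theta$ is arbitrary.

**Conventions.** Throughout, $T=\ln(1/\epsilon)$ and $\epsilon$ is sufficiently small. Implied constants depend only on $B,\lambda,\Delta$ unless we say otherwise.

## 3. Constructing a Concave Model

This section proves Theorem 1, our main result. It states that the monomials in $\theta$ of degree $O(k_\Delta)$ suffice to parametrize a concave extension, where
$$k_2=\sqrt{T\ln T},\qquad k_\Delta=T^{1-1/(9\Delta+1)}\quad(\Delta\ge3).$$

### 3.1. Concavity via Tangent Polynomials

The construction needs one polynomial for each level.

**Lemma 1 (Tangent polynomials).** *Fix a constant $\kappa>0$. For every $n\le\Delta$ and $c\in[\lambda,1-\lambda^\Delta]$ there is a real polynomial $P_c$ of degree $O_\kappa(k_\Delta)$ such that*
$$|P_c(z)-(F(z)-c)|\le\kappa\big((F(z)-c)^2+\epsilon\big)\qquad\text{on }[-L,L]^n.\tag{3}$$

The proof passes to the complex level set. Put
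$$C=\frac1{1-c},\qquad w=\Pi-C,\qquad\Sigma=\{z\in\mathbb C^n:w(z)=0\}.$$
This is a complex manifold, since $\partial_1w=C\sigma(z_1)\ne0$ on it. Let $r_0=L\sqrt n+2$. A *barrier with decay $\omega$*, where $\omega$ is decreasing, is a continuous plurisubharmonic function $\beta:\Sigma\to(-\infty,0)$ with
$$\beta(z)\le-1\ \text{ for }|z|\le r_0,\qquad\beta(z)\ge-\omega(|z|)\ \text{ for all large }|z|.$$
All bounds are understood uniformly in $c$. Appendix B recalls the analytic notions we use.

**Lemma 2 (Barriers).** *For every $n$, $\Sigma$ has a barrier with decay $O(r^{-1/(9n)})$. For $n\le2$ it has one with decay $O(\ln r/r)$.*

**Lemma 3 (From barriers to polynomials).** *Suppose $\Sigma$ has a barrier with decay $\omega$. If $R$ exceeds a constant depending on $\kappa$, and $T\omega(R-1)\le R$, then some real polynomial of degree $O(R)$ satisfies (3).*

Both lemmas are proved in Appendix C. Taking $R$ to be a large multiple of $k_\Delta$ gives Lemma 1.

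We now assemble the tangent polynomials into a model. Two of the ideas have precedents. The curvature of the log loss is known to help improper learners (Foster et al., 2018). Treating each predicted level separately is familiar from defensive forecasting, which predicts at a sign change (Vovk et al., 2005), and from omniprediction (Gollakota et al., 2023).

**Theorem 1 (A small concave extension).** *On every network, $\mathcal H$ has a concave $\epsilon$-extension of dimension $N=\binom{d+k}k=d^{O(k_\Delta)}$, where $k=O(k_\Delta)$. Its log-likelihoods are piecewise linear.*

*Proof.* Choose equally spaced levels $\lambda=c_0<\dots<c_J=1-\lambda^\Delta$ with gaps at most $\epsilon\lambda^\Delta$ and $J=O(1/\epsilon)$. Apply Lemma 1 with $\kappa=\lambda^\Delta/2$, and let $k$ bound the degrees. Let $\mathcal M=\mathbb R^N$, and let $M_\theta$ list the monomials of degree at most $k$ in $\theta$.

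Fix a context. Since $z(\theta)$ is linear in $\theta$, there are linear forms $\Lambda_i$ on $\mathbb R^N$ with $\Lambda_i(M_\theta)=P_{c_i}(z(\theta))$. Define the concave functions
$$\hat{\mathcal L}_1(M)=\min\Big\{\ln c_J,\ \min_i\Big[\ln c_i+\frac{\Lambda_i(M)}{c_i}\Big]\Big\},$$
$$\hat{\mathcal L}_0(M)=\min\Big\{\ln(1-c_0),\ \min_i\Big[\ln(1-c_i)-\frac{\Lambda_i(M)}{1-c_i}\Big]\Big\}-\epsilon.$$

To check (1), let $i$ be the first index with $\Lambda_i(M)\le0$, or $i=J$ if there is none. Define the prediction $h_M(X,v)=c_i$. In either case $\hat{\mathcal L}_1(M)\le\ln c_i$. If $i>0$, then $\Lambda_{i-1}(M)>0$, so
$$\hat{\mathcal L}_0(M)\le\ln(1-c_{i-1})-\epsilon\le\ln(1-c_i).$$
If $i=0$, the first term of the minimum gives the same conclusion. Hence
$$\hat{\mathcal L}(s,M)\le\mathcal L(s,h_M)\qquad\text{for all }s\text{ and }M,\tag{4}$$
which implies (1).

To check (2), note that $\ln$ has second derivative at most $-1$ on $(0,1]$. Therefore
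$$\ln F\le\ln c+\frac{F-c}c-\frac{(F-c)^2}2.$$
Since $\kappa/c\le1/2$, inequality (3) gives $\ln c+P_c/c\ge\ln F-\epsilon/2$ at every level. Symmetrically, $\ln(1-c)-P_c/(1-c)\ge\ln(1-F)-\epsilon/2$. Also $c_0\le F\le c_J$. Thus (2) holds with $2\epsilon$, and halving $\epsilon$ completes the proof. □

## 4. Algorithms

Maximum likelihood in this model is a linear program. The learner has three steps.

1. Compute the polynomials $P_{c_i}$ for each $n\le\Delta$. They do not depend on the network or the data.
2. Find $\hat M$ maximizing $\sum_{s\in S}\hat{\mathcal L}(s,M)$ on the training set $S$.
3. Output the predictor $h_{\hat M}$.

No sample is discarded, and the labels need not follow the model.

**Theorem 2 (Learning with arbitrary obfuscation).** *Let $\mathcal D$ be any distribution on samples, and let $N=d^{O(k_\Delta)}$ be as in Theorem 1. Given $m=O\big((NT+\ln(1/\delta))/\epsilon^2\big)$ independent samples, the learner returns a predictor $h$ such that, with probability at least $1-\delta$,*
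$$\mathbb E_{s\sim\mathcal D}[\mathcal L(s,h)]\ge\sup_{\theta\in\mathcal H}\mathbb E_{s\sim\mathcal D}[\mathcal L(s,\theta)]-\epsilon.$$
*Its running time is polynomial in $m$ and the bit length of the features.*

*Proof.* For step 1, impose (3) with $\kappa/2$ on a grid of mesh $\epsilon^2$. These are $\mathrm{poly}(1/\epsilon)$ linear constraints on the coefficients. Lemma 1 with $\kappa/4$ shows that they are feasible, with room for rounding. By fact (iv) of Appendix B, any solution is $O(k^2)$-Lipschitz on the cube, so it satisfies (3) there. Step 2 is a linear program with $N+m$ variables and $O(m/\epsilon)$ constraints, and its objective is bounded above by $0$. Rounding the constants $\ln c_i$ and $\ln(1-c_i)$ costs $O(\epsilon)$ per sample.

By (4), the choice of $\hat M$, and (2), every $\theta\in\mathcal H$ satisfies
$$\frac1m\sum_{s\in S}\mathcal L(s,h_{\hat M})\ge\frac1m\sum_{s\in S}\mathcal L(s,\theta)-O(\epsilon).$$

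On $m$ contexts, $h_M$ is determined by $(J+1)m$ linear threshold tests on $M$. By Sauer's lemma there are at most $(e(J+1)m/N)^N$ vectors of predictions. Moreover $|\mathcal L(s,h_M)|\le\Delta\ln(1/\lambda)$. Massart's lemma and the Rademacher bound (Shalev-Shwartz & Ben-David, 2014, Lemma 26.8 and Theorem 26.5) now apply. With probability $1-\delta/2$, uniformly in $M$, the empirical and expected log-likelihoods of $h_M$ differ by
$$O\Big(\sqrt{\big(N\ln(e(J+1)m/N)+\ln(2/\delta)\big)/m}\Big)=O(\epsilon).$$
Apply Hoeffding's inequality to one fixed, nearly optimal $\theta$, and rescale $\epsilon$. □

By Young's inequality, for every fixed $\gamma>0$,
$$N\le\epsilon^{-\gamma}e^{O_\gamma((\ln d)^{9\Delta+1})},\qquad\text{and}\qquad N\le\epsilon^{-\gamma}e^{\tilde O_\gamma(\ln^2d)}\ \text{ if }\Delta=2.$$
So the learner uses $\epsilon^{-2-\gamma}$ samples times a quasi-polynomial in $d$, independently of the size of the network.

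## 5. Lower Bounds

A concave model need not have anything to do with polynomials. We show that on a suitable network it nevertheless yields tangent polynomials, and then bound their degree. Both lemmas are proved in Appendix D.

**Lemma 4 (From models to polynomials).** *For every even $d\ge\epsilon^{-4}$ there is a network with the following property. Suppose $\mathcal H$ has a concave $\epsilon$-extension of dimension $N$, and fix a constant $c\in(0,1)$. Then there is an integer $k=O(1+\log_dN)$ such that either $k>T/\ln T$, or some polynomial $P$ of degree at most $k$ satisfies*
$$|P-(F-c)|=O\big((F-c)^2+\epsilon\big)\qquad\text{on }[-L,L]^\Delta.\tag{5}$$

**Lemma 5 (Degree of tangent polynomials).** *There is a constant level $c$ for which (5), with $\deg P\le k$ and $1\le k\le T/\ln T$, forces $k=\Omega(\sqrt T/\ln T)$ if $\Delta=2$, and $k=\Omega(T^{1-1/(\Delta-1)}/\ln^3T)$ if $\Delta\ge3$.*

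Both bounds are smaller than $T/\ln T$, so the two lemmas give the following.

**Theorem 3 (The price of concavity).** *For every even $d\ge\epsilon^{-4}$ there is a network on which every concave $\epsilon$-extension of $\mathcal H$ has dimension*
$$d^{\,\Omega(\sqrt T/\ln T)}\ \text{ if }\Delta=2,\qquad d^{\,\Omega(T^{1-1/(\Delta-1)}/\ln^3T)}\ \text{ if }\Delta\ge3.$$

With one active parent the problem is logistic regression, and $d$ parameters suffice at every accuracy. With two, no fixed power of $d$ suffices, and the exponent in Theorem 1 is optimal up to a factor $O(\ln^{3/2}T)$.

## A. Concave Extensions, Discussion

The learner is improper: it predicts activations and does not output a hyperparameter. We have not tracked how the constants depend on $\lambda$ and $\Delta$, and we make no claim of practical efficiency. Theorem 3 is unconditional, but it concerns concave models only, so it does not exclude a polynomial-time algorithm of another kind.

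For $\Delta\ge3$ our bounds leave the constant in $1-\Theta(1/\Delta)$ open. The count in the introduction compares $k^\Delta$ coefficients with $T^{\Delta-1}$ conditions. We conjecture accordingly that the exponent of $d$ is $T^{1-1/\Delta+o(1)}$.

## B. Definitions and Standard Facts

A function is *plurisubharmonic* (psh) if it is upper semicontinuous and subharmonic on every holomorphic disc. Examples are $\ln|z|$ and $\ln|f|$ for holomorphic $f$.

**(i) Gluing.** Being psh is a local property. It is preserved by sums, finite maxima and composition with holomorphic maps. In particular, a term of a maximum need not be defined in regions bordered by points near which it is dominated.

**(ii) Hörmander's estimate** (Hörmander, 1990, Theorem 4.4.2). Let $\varphi$ be psh on $\mathbb C^n$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$. Then $\bar\partial\nu=g$ has a solution with
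$$\int|\nu|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}.$$

**(iii) Two-constants theorem.** Suppose $f$ is holomorphic on a plane domain, $|f|\le M_1$ there, and $|f|\le M_0\le M_1$ on a segment in the domain or its boundary. Then $|f(a)|\le M_0^\mu M_1^{1-\mu}$, where $\mu$ is the harmonic measure of the segment seen from $a$.

**(iv) Markov and Chebyshev inequalities.** Suppose $P$ has degree at most $k$, with $k\ge1$, and $|P|\le M$ on $[-L,L]^n$. Then $|\partial_jP|\le k^2M/L$ on the cube, and $|P(z)|\le M(2+|z|)^{O(k)}$ on $\mathbb C^n$. By the first bound, the maximum of $|P|$ on the cube is at most twice its maximum on a grid of mesh $o(k^{-2})$.

**(v) A Bézout inequality.** Let $\psi$ be psh on $\mathbb C^n$, with $e^\psi$ continuous and vanishing only at $p$. Suppose $\psi=D\ln|a-p|+\mathrm{const}$ outside a compact set. Suppose also that near $p$,
$$\psi\le\max_im_i\ln|\zeta_i|+\mathrm{const},$$
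for positive integers $m_i$ and holomorphic coordinates $\zeta$ centered at $p$. Then $m_1\cdots m_n\le D^n$. Indeed, $(dd^c\psi)^n$ has total mass $D^n$, and by the comparison theorem for Lelong numbers its mass at $p$ is at least $m_1\cdots m_n$ (Demailly, 2012, Chapter III, §7).

## C. Omitted Proofs, Section 3.1

Recall that $C$ ranges over a fixed compact subset of $(1,\infty)$. If $n=1$, then $\Sigma$ is discrete and $-(1+r_0)/(1+|z|)$ is a barrier. We prove the remaining cases of Lemma 2 in turn.

**Proof of Lemma 2, general $n$.** On $\Sigma$, no coordinate can come more than exponentially close to a pole of the sigmoid. We can therefore use a function that is harmonic except at those poles.

Let $\alpha=1/(9n)$ and
$$H(\zeta)=-\sum_{m=1,3,5,\dots}m^{-1-\alpha}\ln\big|1+m^2/\zeta^2\big|.$$
This function is even, and harmonic away from $0$ and the points $\pm im$. Let $\varrho(\zeta)$ be the distance from $\zeta$ to the points $\pm im$.

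Write $\pm\zeta=|\zeta|e^{i\vartheta}$ with $|\vartheta|\le\pi/2$. Then $-|\zeta|^\alpha H(\zeta)$ is a Riemann sum, of mesh $2/|\zeta|$, for
$$\frac12\int_0^\infty t^{-1-\alpha}\ln\big|1+t^2e^{-2i\vartheta}\big|\,dt=A\cos(\alpha\vartheta),\qquad A=\frac\pi{2\alpha\sin(\pi\alpha/2)}\ge\alpha^{-2}.$$
The integral is evaluated by parts at $\vartheta=0$, and then by analytic continuation.

Uniformly in $\vartheta$, the integrand is $O(t^{1-\alpha})$ near $0$ and $O(t^{-1-\alpha}\ln t)$ near infinity. Near $t=1$ it is $O(1+|\ln|t-1||)$, and on compact sets away from $1$ it is equicontinuous. Hence the sum converges uniformly as $|\zeta|\to\infty$, once we remove the term with $m$ nearest to $|\zeta|$. For that term,
$$-O(1)\le-\ln|1+m^2/\zeta^2|\le\ln^+(1/\varrho)+O(\ln|\zeta|).$$
Therefore
$$-A-o(1)\le|\zeta|^\alpha H(\zeta)\le-A\cos\frac{\pi\alpha}2+(1+o(1))\frac{\ln^+(1/\varrho(\zeta))}{|\zeta|}+o(1).\tag{6}$$

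Now let $z\in\Sigma$, and put $\zeta_j=z_j/\pi$ and $r=\max_j|\zeta_j|$. From $\Pi(z)=C>1$ we get $|1+e^{z_j}|\ge(2e^{\pi r})^{-(n-1)}$. So
$$\ln^+(1/\varrho(\zeta_j))\le\pi(n-1)r+O(1).$$
Suppose $|\zeta_j|\ge r/e$. Since $\pi e<9$, $\cos(\pi\alpha/2)\ge1-2\alpha^2$ and $A\ge\alpha^{-2}$, the right side of (6) at $\zeta_j$ is at most
$$-A\big(1-(9n-7)\alpha^2\big)+o(1)=-A(1-\alpha+7\alpha^2)+o(1).\tag{7}$$

For large $r$, define
$$\beta_0(z)=\max\{H(\zeta_j):|\zeta_j|\ge r/e\}.$$
By (6) and (7), $-\beta_0=\Theta(r^{-\alpha})$. Also $e^\alpha(1-\alpha+7\alpha^2)\ge1+6\alpha^2$. Thus a coordinate with $|\zeta_j|=r/e$ gives a strictly smaller value of $H$ than a coordinate with $|\zeta_j|=r$. It follows that $\beta_0$ is locally the maximum of a fixed family of pluriharmonic functions. So it is continuous and psh for $r\ge r_1$, where $r_1\ge r_0$ is a constant.

Choose a constant $\eta>0$ with $\beta_0<-\eta$ for $r_1\le r\le r_1+1$. Then $\max(\beta_0/\eta,-1)$, extended by $-1$ to $r<r_1$, is the required barrier. □

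**Proof of Lemma 2, $n=2$.** Here $\Sigma$ is a $\mathbb Z^2$-cover of a sphere with four punctures. Transience of covers of this kind goes back to Lyons & McKean (1984). We need a rate, which we obtain from an explicit superharmonic function.

Write $z_j=x_j+iy_j$. Use $\tau=1+e^{z_1}\in\mathbb C\setminus\{0,1,C\}$ as a local coordinate; primes, gradients and the Laplacian $\nabla^2$ refer to $\tau$. Then
$$x_1=\ln|\tau-1|,\quad x_2=\ln\frac{|C-\tau|}{|\tau|},\quad|z_1'|=\frac1{|\tau-1|},\quad|z_2'|=\frac C{|\tau||C-\tau|}.$$
Define
$$W=W_0+\frac23\sum_{q\in\{0,1,C\}}\ln(1+|\tau-q|),\qquad\ell_1=W-\ln|\tau-1|,\qquad\ell_2=W-\ln|\tau(C-\tau)|.$$
Checking the four punctures $0,1,C,\infty$ shows that $\ell_j-|x_j|$ is bounded. Choose the constant $W_0$ so that $\ell_j\ge|x_j|$.

We record two properties. First,
$$\nabla^2\ell_1=\nabla^2\ell_2=\nabla^2W=\frac23\sum_q\frac1{|\tau-q|(1+|\tau-q|)^2}=\Omega(|z_1'||z_2'|).\tag{8}$$
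Second, put $\mu=(1+|\tau|)^{-2}$, which is $O(\min_j|z_j'|)$. The gradient of $W$ is bounded, and it equals $2\nabla\ln|\tau|+O(|\tau|^{-2})$ near infinity. So at every point there are signs for which
$$\nabla\ell_j=\pm\nabla x_j+O(\mu).\tag{9}$$

Let $K(t,y)=t/(t^2+y^2)$ be the Poisson kernel. It is positive and harmonic for $t>0$, so its derivatives of order $i\le2$ are $O(K/t^i)$. For $t\ge1$ set
$$K_j=K(t+\ell_j,y_j),\qquad\Phi_t=K_1K_2.$$
The vectors $\nabla x_j$ and $\nabla y_j$ are orthogonal and have length $|z_j'|$. By (9) and the harmonicity of $K$, the leading second-order terms in the chain rule cancel:
$$\nabla^2K_j=(\partial_tK_j)\nabla^2W+O(t^{-2}K_j|z_j'|\mu).$$
Also $|\nabla K_1||\nabla K_2|=O(t^{-2}\Phi_t|z_1'||z_2'|)$. By (8), there is therefore a constant $A$ such that
$$\nabla^2\Phi_t\le(\partial_t\Phi_t+At^{-2}\Phi_t)\nabla^2W.$$
Consequently $\Gamma=\int_1^\infty e^{-A/t}\Phi_t\,dt$ satisfies
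$$\nabla^2\Gamma\le\nabla^2W\int_1^\infty\partial_t\big(e^{-A/t}\Phi_t\big)\,dt=-e^{-A}\Phi_1\nabla^2W<0.$$
Differentiation under the integral is valid because $\Phi_t$ and its derivatives are locally $O(t^{-2})$.

Since $\ell_j\ge|x_j|$, we have $K_j\le1/\max(t,|z_j|)$. This gives $\Gamma=O(\ln|z|/|z|)$. Since $\ell_j\le|x_j|+O(1)$, we have $\Gamma=\Omega(1)$ for $|z|\le r_0$. A constant multiple of $-\Gamma$ is the required barrier. □

**Proof of Lemma 3.** We build an entire function that is tangent to $F-c$, and then correct it to a polynomial. Producing polynomials from Hörmander's estimate is an idea we take from Bombieri (1970).

*An entire tangent function.* On the real cube,
$$F-c=\frac w{C\Pi}=\frac w{C^2}-\frac{w^2}{C^2\Pi}.$$
Replace $1/\Pi$ in the last term by a sufficiently accurate polynomial in $\Pi$ of constant degree. This gives an entire function $f$, real on $\mathbb R^n$, with $|f(z)|\le e^{O(1+|z|)}$ and
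$$|f-(F-c)|\le\tfrac\kappa2(F-c)^2\qquad\text{on the cube}.\tag{10}$$

*Extending the barrier.* On the tube $\{|z|<5R,\ |w|<e^{-6R}\}$ define
$$\operatorname{pr}(z)=\Big(z_1+\ln\big(1-(1+e^{-z_1})w/\Pi\big),\,z_2,\dots,z_n\Big).$$
The argument of the logarithm is within $4e^{-R}$ of $1$. So $\operatorname{pr}$ is holomorphic and moves points by less than $1$. It multiplies $1+e^{z_1}$ by $C/\Pi$, and hence maps the tube into $\Sigma$.

On the tube put
$$\psi_0=\max\{\ln|w|,\ T\beta\circ\operatorname{pr}-7R\},$$
and on the rest of the ball $|z|<5R$ put $\psi_0=\ln|w|$. The second entry is below $-7R$, so $\psi_0$ is psh by (i). It has three properties:

- $\psi_0\le O(R)$ on the ball;
- $\psi_0\ge-8R$ for $|z|\ge R$, because $T\omega(R-1)\le R$;
- $\psi_0\le\max\{\ln|w|,-T\}$ for $|z|\le r_0-1$.

For a large constant $A$, the function $AR\ln(|z|/3R)$ is below $\psi_0$ near $|z|=2R$ and above it near $|z|=4R$. Let $\psi_1$ equal $\psi_0$ for $|z|\le2R$, the maximum of the two for $2R\le|z|\le4R$, and the logarithmic function beyond. Then
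$$\psi=\psi_1+R\ln^+(|z|/r_0)$$
is psh on $\mathbb C^n$ and grows like $(A+1)R\ln|z|$.

*The correction.* Let $\chi$ be a smooth cutoff that equals $1$ for $|z|\le R$, vanishes for $|z|\ge2R$, and has $|\bar\partial\chi|\le1$. Apply (ii) with $\varphi=(2n+4)\psi$ and $g=f\bar\partial\chi$. On the support of $g$ we have $|g|\le e^{O(R)}$ and $\psi\ge R\ln(R/r_0)-8R$. So for large $R$,
$$\int|\nu|^2e^{-(2n+4)\psi}(1+|z|^2)^{-2}\le e^{-2R}.\tag{11}$$
The function $P=\chi f-\nu$ is entire. By (11), $|P|^2$ is integrable against $(1+|z|)^{-O(R)}$. Hence $P$ is a polynomial of degree $O(R)$.

Finally, let $z$ lie in the real cube, and put $\rho=\max(|w(z)|,\epsilon)=O(1)$. On the complex ball of radius $\min(\rho,1)$ about $z$, the function $\nu$ is holomorphic and $e^\psi=O(\rho)$. The mean value inequality and (11) give
$$|\nu(z)|^2=O\big(\rho^{-2n}\rho^{2n+4}e^{-2R}\big).$$
Since $|w|=O(|F-c|)$ on the cube, it follows that $|P-f|=O(e^{-R})\big((F-c)^2+\epsilon\big)$ there. Combine this with (10) and take real parts of the coefficients. □

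## D. Omitted Proofs, Section 5

**Proof of Lemma 4.** We extract a low-rank matrix from the model and apply the pattern matrix method of Sherstov (2011).

*The network.* Let $t=\lceil\epsilon^{-2}\rceil$ and $q=\lfloor d/(4\Delta t)\rfloor\ge d^{1/3}$. Split $[\Delta t]$ into $\Delta$ groups of size $t$. Index $2\Delta tq\le d/2$ of the node features by triples $(i,l,\pm)$, where $i\in[\Delta t]$ and $l\in[q]$.

For each $(I,\xi)\in[q]^{\Delta t}\times\{\pm1\}^{\Delta t}$, create a node with zero features and $\Delta$ private parents. Parent $j$ has value $L/(Bt)$ at the features $(i,I_i,\xi_i)$ with $i$ in group $j$, and zero elsewhere. Then $\mathcal H=[-B,B]^d$. We use the contexts in which all $\Delta$ parents are active.

For $g\in\{\pm1\}^{\Delta t\times q}$, let $\theta(g)$ have entry $\pm Bg_{i,l}$ at the parent feature $(i,l,\pm)$, and zero elsewhere. Put $b_i=\xi_ig_{i,I_i}$. The logits are then
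$$z_j=\frac Lt\sum_{i\in\text{group }j}b_i.$$

*A low-rank matrix.* Fix a context. By (1) and Jensen's inequality,
$$c\big(\hat{\mathcal L}_1-\ln c\big)\le-(1-c)\big(\hat{\mathcal L}_0-\ln(1-c)\big)\qquad\text{on }\mathcal M.$$
The left side is concave, the right side is convex, and both are finite. So some affine function $\Lambda$ lies between them. By (2),
$$c\ln\frac Fc-\epsilon\le\Lambda(M_\theta)\le-(1-c)\ln\frac{1-F}{1-c}+\epsilon.$$
Hence
$$|\Lambda(M_\theta)-(F-c)|=O\big((F-c)^2+\epsilon\big).\tag{12}$$
The matrix $Z[g,(I,\xi)]=\Lambda_{I,\xi}(M_{\theta(g)})$ thus has bounded entries and rank at most $N+1$. As a kernel between the $L^2$ spaces of the uniform probability measures, it has trace norm $O(\sqrt N)$.

*A low-degree polynomial.* Let $\bar Z(b)=\mathbb E[Z\mid b]$. Its Fourier coefficients are $\hat Z(U)=\mathbb E[Z\prod_{i\in U}b_i]$. Expand
$$\prod_{i\in U}b_i=\sum_{l\in[q]^U}\Big(\prod_{i\in U}g_{i,l_i}\Big)\Big(\prod_{i\in U}\xi_i\mathbf 1[I_i=l_i]\Big).$$
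As $(U,l)$ varies, the first factors are orthonormal. The second factors are orthogonal, with norms $q^{-|U|/2}$. So the kernel $\sum_{|U|>k}\operatorname{sign}(\hat Z(U))\prod_{i\in U}b_i$ has operator norm at most $q^{-k/2}$. Pairing it with $Z$ gives
$$\sum_{|U|>k}|\hat Z(U)|=O(\sqrt N\,q^{-k/2})\le\epsilon$$
for a suitable $k=O(1+\log_dN)$.

Truncate $\bar Z$ to degree $k$ and average over permutations within each group. By symmetrization (Minsky & Papert, 1969), the result is a polynomial $P(z)$ of degree at most $k$. Since the bound (12) depends only on $z$, the polynomial $P$ satisfies (5) on a grid of mesh $2L/t$. If $k\le T/\ln T$, then $P$ is $O(k^2)$-Lipschitz by (iv), and $k^2/t=O(\epsilon)$. So (5) holds on the whole cube. □

**Proof of Lemma 5.** We first show that $P$ yields polynomials that imitate the exponentials $e^{z_j}$ on the level set. Let $z\in[-L/2,L/2]^\Delta$ satisfy $F(z)=c$. By (5), $P-(F-c)$ is $O(\epsilon)$ both at $z$ and at $z+\sqrt\epsilon\,e_j$. By (iv), its second derivatives are $O(k^4)$. Hence
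$$\partial_jP(z)=\partial_jF(z)+O(k^4\sqrt\epsilon)=\sigma(z_j)/C+O(\epsilon^{1/3}).$$
Put $Q_j=C\prod_{i\ne j}(1-C\partial_iP)-1$. Since $1-\sigma(z_i)=1/(1+e^{z_i})$, we obtain
$$|Q_j(z)-e^{z_j}|=O(e^{-T/3})\ \text{ at these points},\qquad|Q_j(z)|\le(2+|z|)^{O(k)}\ \text{ on }\mathbb C^\Delta.\tag{13}$$

*The case $\Delta=2$.* Take $c=3/4$. The level curve passes through the origin, and it is the graph of $b(a)=\ln\frac{3-e^a}{1+e^a}$. Put
$$\phi(a)=e^{-a}Q_1(a,b(a))-1.$$
Continue $b$ to a fixed bounded, simply connected domain whose closure avoids its singularities, and which contains a real interval about $0$ and the segment $[2-i,2+i]$. There $|\phi|\le e^{O(k)}$, and $k=o(T)$. By (13) and (iii), $|\phi|\le e^{-\Omega(T)}$ on the segment.

This branch of $b$ extends boundedly to the half-plane $\operatorname{Re}a\ge2$. So $|Q_1(a,b(a))|\le|a|^{Ak}$ there for an integer constant $A$, and $|\phi(a)/a^{Ak}|\le2$. Seen from a real point $R\ge3$, the segment has harmonic measure $\Omega(1/R)$. By (iii),
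$$\ln|\phi(R)|\le Ak\ln R+\ln2-\Omega(T/R).$$
Take $R=3Ak\ln T$. Then $e^{-R}R^{Ak}\le1/2$, so $|\phi(R)|\ge1/2$. It follows that $T=O(k^2\ln^2T)$.

*The case $\Delta\ge3$.* Let $n=\Delta-1$, and restrict all functions to the hyperplane
$$z=\big(a_1,\dots,a_n,-\textstyle\sum_ia_i\big).$$
On $\mathbb R^n$, the function $\ln\Pi$ is strictly convex, with its minimum at $0$. Fix a small real $p\ne0$, and let $c$ be the value of $F$ there. After relabeling, $\partial w/\partial a_1\ne0$ at $p$. Write $a'=(a_2,\dots,a_n)$. Then $(w,a'-p')$ are holomorphic coordinates centered at $p$.

On $\{w=0\}$, the function $Q_j-e^{z_j}$ is holomorphic in $a'$ on a fixed polydisc. It is bounded by $e^{O(k)}$ there, and by $O(e^{-T/3})$ at real points. Applying (iii) in each variable bounds it by $e^{-\Omega(T)}$ on a smaller polydisc.

Let $Y_j(a')$ be its Taylor polynomial at $p'$ of degree less than $T'=\lfloor\eta T/\ln T\rfloor$. For a small constant $\eta$, Cauchy's estimates give $|Y_j|\le e^{-\Omega(T)}T^{O(T')}\le1$ on the ball $|a-p|<T^2$. Put $f_j=Q_j-e^{z_j}-Y_j$. Near $p$, with a constant that may depend on $T$,
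$$|f_j|\le\mathrm{const}\cdot\big(|w|+|a'-p'|^{T'}\big).\tag{14}$$

Let $\rho=A_1k\ln T$, with $A_1$ a large constant. Suppose $a$ lies in the ball and $|\operatorname{Re}(a_i-p_i)|\ge\rho/2$ for some $i$. The $z_j$ sum to zero, so $\operatorname{Re}z_j\ge\rho/(3n)$ for some $j$. For that $j$, (13) gives $|f_j|>1$.

On the ball define
$$\psi=\max\Big\{\ln|w|,\ \max_j\ln|f_j|,\ T'\max_i\ln\Big|\tan\frac{\pi(a_i-p_i)}{4\rho}\Big|\Big\},$$
where the last entry is used only in the slab $\max_i|\operatorname{Re}(a_i-p_i)|<\rho$. That entry is negative in the slab, so it is dominated near the slab's boundary. Thus $\psi$ is psh, and $e^\psi$ is continuous and vanishes only at $p$. By (14), near $p$,
$$\psi\le\max\{\ln|w|,\ T'\ln|a_2-p_2|,\dots,T'\ln|a_n-p_n|\}+\mathrm{const}.$$

Let $R=A_2\rho\ln T=o(T^2)$, with $A_2$ a large constant. We claim that $-1\le\psi\le O(R)$ for $R\le|a-p|\le4R$. The upper bound follows from (13). Outside the slab, $\psi>0$. Inside it, $|\operatorname{Im}a_i|\ge R/\sqrt n-\rho$ for some $i$, and the inequality $|\tan(x+iy)|\ge\tanh|y|$ makes the last entry at least $-1$.

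We may therefore glue $\psi$ across this shell to $A_3R\ln(|a-p|/2R)$, for a large constant $A_3$. Fact (v) then gives
$$(T')^{n-1}\le(A_3R)^n.$$
Since $R=O(k\ln^2T)$ and $T'=\Omega(T/\ln T)$, we conclude that $k=\Omega(T^{1-1/n}/\ln^3T)$. □
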